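\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cst}{\mathrm{cst}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\nus}{\boldsymbol{\nu}^*}
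\newcommand{\dis}{\widetilde{\boldsymbol{\nu}}^*_{n}}
\newcommand{\sli}{\widetilde{\boldsymbol{\mu}}^*_{n}}
\newcommand{\IC}{\mathcal{IC}}
\newcommand{\BC}{\mathcal{BC}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\tod}{\stackrel{\rm d}{\longrightarrow}}
\newcommand{\topr}{\stackrel{\pr}{\longrightarrow}}

\begin{document}
\title{The difference between disjoint and sliding blocks estimators: exact rates and limit laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the difference between the disjoint and the sliding blocks estimator of a cluster index in the Peak-over-Threshold framework. Chen and Kulik proved that for small blocks of size $r_n$ this difference is $O_P(1/r_n)$, and asked whether it is always $o_P(1/r_n)$. We show that it is: under their assumptions it is asymptotically normal on the smaller scale $(nr_nw_n)^{-1/2}$, where $w_n$ is the exceedance probability. We then determine its order and limit law for all block sizes. Two independent compound Poisson terms appear, one from \emph{split clusters} and one from \emph{merged clusters}. For functionals of growth order $\gamma$, the anticlustering exponent is lowered from $2\gamma+3$ to $2\gamma+1$, which is optimal. We also find the leading term of the variance that is saved by using sliding blocks.
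\end{abstract}

\tableofcontents

\section{Introduction}

Let $\bX=\{\bX_j,j\in\Z\}$ be a stationary and regularly varying time series in $\R^d$, and write $\bX_{a,b}=(\bX_a,\dots,\bX_b)$. Given thresholds $u_n$ and block sizes $r_n$, put $w_n=\pr(|\bX_0|>u_n)$ and $m_n=\lfloor n/r_n\rfloor$. The clustering of large values is described by the cluster indices
\[
\nus(H)=\lim_{n\to\infty}\frac{\E[H(u_n^{-1}\bX_{1,r_n})]}{r_nw_n}\;,
\]
where $H$ is a cluster functional. For instance, $H(\bx)=\ind{\max_j|\bx_j|>1}$ gives the candidate extremal index $\vartheta$. The disjoint and the sliding blocks estimators of $\nus(H)$ are
\[
\dis(H)=\frac{1}{nw_n}\sum_{j=1}^{m_n}H(u_n^{-1}\bX_{(j-1)r_n+1,jr_n})\;,\qquad
\sli(H)=\frac{1}{nr_nw_n}\sum_{i=1}^{n-r_n+1}H(u_n^{-1}\bX_{i,i+r_n-1})\;.
\]
This paper is about their difference
\[
\Delta_n=\dis(H)-\sli(H)\;.
\]

When $r_nw_n$ has a positive limit, sliding blocks give a strictly smaller asymptotic variance. See \cite{RSF} for the extremal index and \cite{BuS} for block maxima. We work in the Peak-over-Threshold (PoT) framework, where $r_nw_n\to0$. Here the limit theory for disjoint blocks is due to \cite{DR}; see also \cite[Chapter 10]{KS}. By \cite{DN}, sliding blocks never increase the asymptotic variance, and by \cite{CiK} the two asymptotic variances coincide for regularly varying series. Disjoint blocks statistics of unbounded functionals are treated in \cite{CKa}.

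The closest earlier work is that of Chen and Kulik \cite{CK}. Up to sign and a remainder, they write $nr_nw_n\Delta_n$ as the sum of an internal clusters statistic $\IC(H)$ and a boundary clusters statistic $\BC(H)$. Their main result, \cite[Theorem 4.1.1]{CK}, concerns functionals bounded by the power $\gamma$ of the cluster length. It assumes exponential mixing, $r_n/(nw_n)\to0$, and an anticlustering condition $\cS^{(2\gamma+3)}$ which forces $r_n^{2\gamma+4}w_n\to0$. The conclusion is that $\IC(H)/(nw_n)$ and $\BC(H)/(nw_n)$ converge to constants, so that
\begin{equation}\label{eq:CK}
r_n\Delta_n\topr\nus(\widetilde H_{\IC}+\widetilde H_{\BC})
\end{equation}
for two functionals $\widetilde H_{\IC},\widetilde H_{\BC}$ induced by $H$. They ask whether this limit is always zero. They give no limit law for $\Delta_n$, and they expand $\Delta_n$ for large blocks only for one functional of a $1$-dependent moving maximum.

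\paragraph{The goal of the paper.} The limit in \eqref{eq:CK} is always zero, for a simple algebraic reason (Lemma \ref{lem:cancel}). So \eqref{eq:CK} never identifies the order of $\Delta_n$. Our goal is to find this order and the limit law. The main result, Theorem \ref{thm:main}, gives a precise meaning to the approximation in distribution
\begin{equation}\label{eq:informal}
nw_n\Delta_n\approx\sB\Big(\frac{nw_n}{r_n}\Big)+r_n^{\gamma}\,\sP\big(nr_nw_n^2\big)\;,
\end{equation}
where $\sB$ and $\sP$ are independent centered compound Poisson processes. The block size only has to satisfy $r_n\to\infty$ and $r_nw_n\to0$. We also prove the following.
\begin{itemize}
\item Under the assumptions of \cite[Theorem 4.1.1]{CK}, $\sqrt{nr_nw_n}\,\Delta_n$ is asymptotically normal.
\item The anticlustering exponent $2\gamma+1$ suffices for this, and no smaller one does. The two laws of large numbers of \cite{CK} need only the exponent $\gamma+1$.
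\item The gap between the two variances, which vanishes at first order for bounded $H$, is given with explicit constants by
\[
nw_n\{\Var(\dis(H))-\Var(\sli(H))\}=\frac{\sigma_B^2+o(1)}{r_n}+(\sigma_P^2+o(1))\,r_n^{2\gamma+1}w_n\;.
\]
\end{itemize}

\subsection{Tools for the expansion}

\paragraph{Pairs of exceedances.} By inclusion--exclusion over intervals, every cluster functional is a sum over pairs of exceedances. Thus $\Delta_n$ is a weighted sum over such pairs, with weights that add up to zero at each lag. This replaces the classification of blocks by the behaviour of their neighbours that is used in \cite{CK}.

\paragraph{Split clusters.} Pairs at a short distance belong to one cluster. Their contribution fluctuates because some clusters are cut by the end of a block. The number of such clusters is of order $nw_n/r_n$. They correspond to the boundary clusters of \cite{CK} and produce $\sB$.

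\paragraph{Merged clusters.} Pairs at a long distance belong to two clusters that fit into one window. The number of such coincidences is of order $nr_nw_n^2$. They produce $\sP$.

\paragraph{Borrowed techniques.} Decomposition according to the first exceedance is taken from \cite[Chapter 6]{KS} and \cite{CK}. The telescoping in Lemma \ref{lem:decouple} is a standard device of the Lindeberg method under mixing; see \cite{Rio}. That $\Delta_n$ is nearly uncorrelated with the sliding estimator was observed in \cite[Proposition 3.1]{RSF}, for the extremal index and a positive limit of $r_nw_n$.

\subsection{Structure of the paper}
Section \ref{sec:prel} contains the assumptions. In Section \ref{sec:dec} we decompose $\Delta_n$ and define $\sB$ and $\sP$. The main results are in Section \ref{sec:main}. They rest on estimates for one block (Section \ref{sec:p1}) and for sums over blocks (Section \ref{sec:p2}). Section \ref{sec:p3} verifies the decomposition, revisits the statistics of \cite{CK}, and gives the example showing that $2\gamma+1$ is optimal.

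\subsection{What is missing?}
As in \cite{CK}, thresholds are deterministic and functionals vanish around zero. We do not treat piecewise stationary arrays, and we do not claim that our mixing rate is optimal. To identify $\sP$ we need to know how $H$ acts on two distant clusters (Definition \ref{def:kernel}). Without this information the bound on the rate and all small blocks results remain valid, but for large blocks \eqref{eq:informal} is obtained only along subsequences.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
We always assume
\[
u_n\to\infty\;,\quad r_n\to\infty\;,\quad nw_n\to\infty\;,\quad r_nw_n\to0\;,
\]
and hence $r_n/n\to0$. We mostly write $u,r,w,m$ for $u_n,r_n,w_n,m_n$. The blocks are $I_j=\{(j-1)r+1,\dots,jr\}$, $j\in\Z$. Put
\[
\xi_t=\ind{|\bX_t|>u}\;,\qquad p_i=\E[\xi_0\xi_i]\;,\qquad \bx^*_{a,b}=\sup_{a\le j\le b}|\bx_j|\;.
\]
An \emph{exceedance} of a scaled vector or sequence $\bx$ is an index $j$ with $|\bx_j|>1$. For the series $\bX$ it is a time $t$ with $\xi_t=1$. Constants denoted by $\cst$ depend neither on $n$ nor on the truncation level $k$ used in the proofs. Constants $\cst_k$ may depend on $k$.

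\subsection{Tail process}
Given $\xi_0=1$, the vector $u^{-1}\bX_{a,b}$ converges weakly to $\bY_{a,b}$ for all $a\le b$, where $\bY$ is the tail process. We use two facts from \cite{BS} and \cite[Chapter 5]{KS}. First, $\pr(|\bY_j|=1)=0$ for all $j$. Second, for bounded measurable $F$ and $a\in\Z$,
\begin{equation}\label{eq:timechange}
\E\big[F((\bY_{a+j})_{j\in\Z})\ind{|\bY_a|>1}\big]=\E\big[F(\bY)\ind{|\bY_{-a}|>1}\big]\;.
\end{equation}
Under our assumptions $\bY$ has finitely many exceedances; see \eqref{eq:Ysum}. Let $\vartheta=\pr(\bY^*_{-\infty,-1}\le1)$. By \eqref{eq:timechange}, the first exceedance of $\bY$ is at $-a$ with probability at most $\vartheta$, for each $a\ge0$. Hence $\vartheta>0$. Let $\bZ$ have the law of $\bY$ given $\bY^*_{-\infty,-1}\le1$, and set $\nus(G)=\vartheta\,\E[G(\bZ)]$. We write $\bY',\bZ'$ for independent copies.

\subsection{Classes of functions}
Let $\bx$ be a vector or sequence with finitely many exceedances. Its \emph{core} is the vector running from its first to its last exceedance, and $\cL(\bx)$ is the length of the core.

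\begin{definition}
For $\gamma\ge0$, the class $\cH(\gamma)$ consists of the measurable real functionals $H$ such that:
\begin{itemize}
\item[(i)] for all $a\le b$, the restriction of $H$ to $(\R^d)^{b-a+1}$ is almost surely continuous at $\bY_{a,b}$;
\item[(ii)] $H(\bx)$ depends only on the core of $\bx$, and is zero if $\bx$ has no exceedance;
\item[(iii)] $|H|\le C_H\cL^\gamma$ for some constant $C_H$.
\end{itemize}
\end{definition}
This is the class of \cite{CK}. There, continuity with respect to the law of $\bY$ is also applied to pieces of $\bY$, and (i) makes this explicit.

The effect of cutting $\bx$ between $t$ and $t+1$ is
\[
\partial_tH(\bx)=H(\bx)-H(\bx_{-\infty,t})-H(\bx_{t+1,\infty})\;.
\]
It vanishes unless there are exceedances on both sides of the cut. If the exceedances of $\bx$ are $0=t_1<\dots<t_N$, the induced functionals of \cite{CK} are
\begin{gather*}
\widetilde H_{\IC}(\bx)=\sum_{i=1}^{N-1}(t_{i+1}-t_i)\{H(\bx_{-\infty,t_i})+H(\bx_{t_{i+1},\infty})-H(\bx)\}\;,\\
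\widetilde H_{\BC}(\bx)=\sum_t\partial_tH(\bx)\;,\qquad \widetilde H_{\BC,2}(\bx)=\sum_t(\partial_tH(\bx))^2\;.
\end{gather*}

\begin{lemma}\label{lem:cancel}
For every $H\in\cH(\gamma)$ we have $\widetilde H_{\IC}+\widetilde H_{\BC}=0$.
\end{lemma}
\begin{proof}
By (ii), $\partial_tH(\bx)=H(\bx)-H(\bx_{-\infty,t_i})-H(\bx_{t_{i+1},\infty})$ for each of the $t_{i+1}-t_i$ integers $t\in[t_i,t_{i+1})$.
\end{proof}

\begin{definition}\label{def:kernel}
A functional $H\in\cH(\gamma)$ has a \emph{merging kernel} $K$ if the following holds for every $k$. As $g\to\infty$,
\[
g^{-\gamma}\{H(\bx,\by,\bx')-H(\bx)-H(\bx')\}\to K(\bx,\bx')\;,
\]
uniformly over vectors $\bx,\bx'$ of length at most $k$ that each contain an exceedance, and vectors $\by$ of length $g$ that contain none. Moreover, $K$ is almost surely continuous at $(\bY_{0,k},\bY'_{0,k})$.
\end{definition}
Such a kernel is bounded by $3C_H$ and depends only on the two cores.

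\begin{example}
The extremal index functional has $\gamma=0$ and $K=-1$. More generally, let $H=\phi(\mathcal E)$, where $\mathcal E$ counts exceedances, $\phi$ is bounded and $\phi(0)=0$. Then $K(\bx,\bx')=\phi(\mathcal E(\bx)+\mathcal E(\bx'))-\phi(\mathcal E(\bx))-\phi(\mathcal E(\bx'))$. This covers the cluster size distribution. For $H=\cL^\gamma$ with $\gamma>0$ we have $K=1$.
\end{example}

\subsection{Anticlustering and dependence assumptions}
Let $\alpha_i$ be the strong mixing coefficient between $\sigma(\bX_t,t\le0)$ and $\sigma(\bX_t,t\ge i)$. For bounded complex variables $F,G$ measurable with respect to these two fields, $\Cov(F,G)=\E[FG]-\E[F]\E[G]$ satisfies the classical inequality
\begin{equation}\label{eq:cov}
|\Cov(F,G)|\le16\,\alpha_i\|F\|_\infty\|G\|_\infty\;.
\end{equation}
For integers $\ell_n\to\infty$, condition $\cS^{(\delta)}(\ell_n,u_n)$ means that
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\frac1{w_n}\sum_{k<i\le\ell_n}i^\delta p_i=0\;.
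\]
This is the condition of \cite{CKa,CK}, required here at the single level $u_n$. By Fatou's lemma it implies
\begin{equation}\label{eq:Ysum}
\sum_{i\in\Z}|i|^\delta\,\pr(|\bY_i|>1)<\infty\;.
\end{equation}

\begin{definition}
Condition $\cD(\delta)$ holds if there are integers $\ell=\ell_n\to\infty$ such that
\[
\cS^{(\delta)}(\ell_n,u_n)\text{ holds}\;,\qquad \ell_n^{\delta+1}w_n\to0\;,\qquad\sum_{i\ge\ell_n}\alpha_i=O(w_n^4)\;.
\]
\end{definition}
The block size does not appear in $\cD(\delta)$. Suppose for example that
\[
\pr(|\bX_i|>x\mid|\bX_0|>x)\le\cst\,(\varrho^i+x^{-\epsilon})
\]
for some $\varrho<1$ and $\epsilon>0$, as is the case for finitely dependent series. Under exponential mixing, $\cD(\delta)$ then holds for every $\delta$, with $\ell_n$ a large multiple of $\log(1/w_n)$. If $\alpha_i=O(i^{-\beta})$ with $\beta$ large enough, it holds with $\ell_n=\lceil w_n^{-4/(\beta-1)}\rceil$.

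\begin{remark}\label{rem:compare}
Theorem 4.1.1 of \cite{CK} assumes $\alpha_i=O(e^{-Ci})$, $e^{-Cr}=o(rw)$ and $\cS^{(2\gamma+3)}(r_n,u_n)$. By the convention in \cite[Remark 2.2]{CK}, the last condition extends to fixed multiples of $r_n$. These assumptions give
\[
\sum_{i\ge5r}\alpha_i=O(e^{-Cr}r^4w^4)=o(w^4)\;.
\]
Hence $p_i\ge w^2/2$ for $5r\le i\le6r$ and large $n$, and the anticlustering condition forces $r^{2\gamma+4}w\to0$. In particular $\cD(2\gamma+1)$ holds with $\ell=5r$, and $r^{2\gamma+2}w\to0$.
\end{remark}

\section{Split and merged clusters}\label{sec:dec}

\subsection{Expansion over pairs of exceedances}
Let $H\in\cH(\gamma)$. Write $H[a,b]=H(u^{-1}\bX_{a,b})$, with $H[a,b]=0$ if $a>b$. For $a\le b$ set
\[
h(a,b)=H[a,b]-H[a+1,b]-H[a,b-1]+H[a+1,b-1]\;.
\]
Removing an end point that is not an exceedance does not change $H$. Therefore
\begin{equation}\label{eq:hbound}
|h(a,b)|\le4C_H(b-a+1)^\gamma\,\xi_a\xi_b\;.
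\end{equation}
Telescoping gives $\sum_{b=a}^th(a,b)=H[a,t]-H[a+1,t]$, and so
\begin{equation}\label{eq:tele}
\Big|\sum_{b=a}^th(a,b)\Big|\le2C_H(t-a+1)^\gamma\xi_a\;,\qquad H[s,t]=\sum_{s\le a\le b\le t}h(a,b)\;.
\end{equation}
In particular, for $a_0\le t<b_0$,
\begin{equation}\label{eq:rect}
\sum_{a=a_0}^t\sum_{b=t+1}^{b_0}h(a,b)=H[a_0,b_0]-H[a_0,t]-H[t+1,b_0]\;.
\end{equation}
A pair with $0\le b-a<r$ lies in $r-(b-a)$ sliding windows and in at most one block. Away from the ends of the sample, its weight in $nw\Delta_n$ is therefore
\[
\omega(a,b)=\frac{b-a}{r}-\ind{a\text{ and }b\text{ lie in different blocks}}\;.
\]
We separate short from long pairs at a distance $L$ with $1\le L<r$. Except in Section \ref{sec:lln}, we take
\[
L=\min(3\ell,r-1)\;,
\]
where $\ell$ is the sequence in $\cD(2\gamma+1)$.

\subsection{Split clusters}
Define
\[
C_t=C_t^{(L)}=\sum_{a\le t<b\le a+L}h(a,b)\;,\qquad U_j=-C_{jr}\;,\qquad B_n=\frac1r\sum_{t=1}^{mr}C_t+\sum_{j=1}^mU_j\;.
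\]
The sequence $(C_t)$ is stationary, so $\E[B_n]=0$. Let $\Lambda$ be the measure on $\R\setminus\{0\}$ given, for test functions with $f(0)=0$, by
\[
\Lambda(f)=\vartheta\,\E\Big[\sum_{t\ge0}f(-\partial_tH(\bZ))\Big]\;.
\]
By \eqref{eq:Ysum} with $\delta=2\gamma+1$, it is finite and has the finite second moment
\[
\sigma_B^2=\nus(\widetilde H_{\BC,2})\;.
\]
With $\psi(x)=e^{\ii x}-1-\ii x$, let $\sB$ be the centered compound Poisson process defined by
\[
\E[e^{\ii\theta\sB(\lambda)}]=\exp\Big\{\lambda\int\psi(\theta x)\,\Lambda(dx)\Big\}\;.
\]

\subsection{Merged clusters}
Let $\cP_j=\{(a,b):a\in I_j,\ L<b-a<r\}$ and
\[
V_j=r^{-\gamma}\sum_{(a,b)\in\cP_j}\omega(a,b)h(a,b)\;,\qquad P_n=\sum_{j=1}^mV_j\;.
\]
Since $\sum_{a\in I_j}\omega(a,a+i)=0$ for $0\le i<r$, stationarity gives $\E[V_j]=0$. Both $U_j$ and $V_j$ are functions of the observations in $I_j\cup I_{j+1}$.

If $H$ has a merging kernel, write $K=K(\bZ,\bZ')$ and define a measure on $\R\setminus\{0\}$ by
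\[
\Pi(f)=\vartheta^2\int_0^1\E\big[(1-s)f(s^{\gamma+1}K)+s\,f((s-1)s^\gamma K)\big]\,ds\;.
\]
Here $s$ is the distance between two clusters in units of $r$, and also the probability that the end of a block separates them. The measure $\Pi$ has mean zero and second moment
\[
\sigma_P^2=\frac{\vartheta^2\,\E[K^2]}{(2\gamma+2)(2\gamma+3)}\;.
\]
Let $\sP$ be a compound Poisson process with L\'evy measure $\Pi$, independent of $\sB$.

\subsection{The decomposition}
The following statement holds for every realization of $\bX$. It is verified in Section \ref{sec:rep}.

\begin{proposition}\label{prop:dec}
Let $H\in\cH(\gamma)$ and $1\le L<r$. Then
\[
nw\Delta_n=B_n+r^\gamma P_n+R_n\;,\qquad|R_n|\le\cst\;r^\gamma\sum_{a\in I_0\cup I_1\cup I_m\cup I_{m+1}}\xi_a\;.
\]
In particular $\pr(R_n\ne0)\le4rw\to0$.
\end{proposition}

\section{Asymptotic expansions}\label{sec:main}
The orders of the numbers of split and merged clusters, and the resulting scale, are
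\[
\lambda_n=m_nw_n\sim\frac{nw_n}{r_n}\;,\qquad\tau_n=m_n(r_nw_n)^2\sim nr_nw_n^2\;,\qquad v_n^2=\lambda_n+r_n^{2\gamma}\tau_n\;.
\]
The ratio of the second term of $v_n^2$ to the first is $r_n^{2\gamma+2}w_n$. This quantity separates small from large blocks.

\subsection{Arbitrary block sizes}

\begin{theorem}\label{thm:main}
Assume $\cD(2\gamma+1)$ and let $H\in\cH(\gamma)$. Then
\begin{equation}\label{eq:rate}
\|\Delta_n\|_2=O\Big(\frac1{\sqrt{nr_nw_n}}+r_n^\gamma\sqrt{\frac{r_n}n}\Big)\;.
\end{equation}
If $H$ has a merging kernel, the following also hold.
\begin{itemize}
\item[\rm(i)] The L\'evy--Prokhorov distance between the laws of
\[
\frac{nw_n\Delta_n}{v_n}\qquad\text{and}\qquad\frac{\sB(\lambda_n)+r_n^\gamma\,\sP(\tau_n)}{v_n}
\]
tends to zero.
\item[\rm(ii)] Both $nw_n\E[\Delta_n^2]$ and $nw_n\{\Var(\dis(H))-\Var(\sli(H))\}$ are of the form
\[
\frac{\sigma_B^2+o(1)}{r_n}+(\sigma_P^2+o(1))\,r_n^{2\gamma+1}w_n\;.
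\]
\end{itemize}
If $r_n^{2\gamma+2}w_n\to0$, then {\rm(i)} and {\rm(ii)} hold for every $H\in\cH(\gamma)$, with $\sP$ and $\sigma_P$ replaced by zero.
\end{theorem}

\begin{proof}
Proposition \ref{prop:limit} gives $\|B_n\|_2=O(\sqrt{\lambda_n})$ and $\|P_n\|_2=O(\sqrt{\tau_n})$. Lemma \ref{lem:edge} gives $\|R_n\|_2=o(v_n)$. With Proposition \ref{prop:dec}, this proves \eqref{eq:rate}.

For the rest we may pass to subsequences, and so assume that $r^{2\gamma+2}w$ either tends to zero or stays bounded away from zero. Fix $\theta\in\R$ and put $\theta_n=\theta\sqrt{\lambda_n}/v_n$. In the first case $r^\gamma P_n/v_n$ and $r^\gamma\sP(\tau_n)/v_n$ tend to zero in $L^2$, and we apply Proposition \ref{prop:limit} with $\theta_n'=0$. In the second case $\ell/r\to0$, because $\ell^{2\gamma+2}w\to0$, and we apply it with $\theta_n'=\theta r^\gamma\sqrt{\tau_n}/v_n$.

In both cases the difference of the characteristic functions of the two variables in (i) tends to zero pointwise. Both sequences are bounded in $L^2$, hence tight, and (i) follows. The same proposition gives the expansion of $\E[\Delta_n^2]$. Finally,
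\[
\Var(\dis(H))-\Var(\sli(H))=\E[\Delta_n^2]-(\E[\Delta_n])^2+2\,\Cov(\Delta_n,\sli(H))\;.
\]
Since $nw\E[\Delta_n]=\E[R_n]$, the last two terms are $o(v_n^2/(nw)^2)$ by Lemma \ref{lem:edge}.
\end{proof}

By \eqref{eq:rate}, $\sqrt{nw_n}\,\Delta_n\to0$ in $L^2$ whenever $r_n^{2\gamma+1}w_n\to0$. For bounded $H$ this covers every PoT block size. If $\sigma_P>0$, the condition is also necessary, by (ii). The same threshold separates small from moderate blocks for the disjoint estimator in \cite{CKa}.

\begin{example}
For the extremal index functional,
\[
nw_n\{\Var(\dis(H))-\Var(\sli(H))\}=\frac{\vartheta\,\E[\cL(\bZ)-1]+o(1)}{r_n}+\Big(\frac{\vartheta^2}6+o(1)\Big)r_nw_n\;.
\]
If $\vartheta<1$, sliding blocks thus have strictly smaller variance for all large $n$. The constant $\vartheta^2/6$ agrees with the variance formulas of \cite[Proposition 3.1]{RSF} when the limit of $r_nw_n$ there is sent to zero.
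\end{example}

\subsection{Small blocks scenario}
No merging kernel is needed in this subsection.

\begin{theorem}\label{thm:small}
Assume $\cD(2\gamma+1)$ and let $H\in\cH(\gamma)$. Suppose that $r_n^{2\gamma+2}w_n\to0$ or that $\tau_n\to0$.
\begin{itemize}
\item[\rm(a)] If $\lambda_n\to\infty$, then $\sqrt{nr_nw_n}\,\Delta_n\tod N\big(0,\nus(\widetilde H_{\BC,2})\big)$.
\item[\rm(b)] If $\lambda_n\to\lambda\in(0,\infty)$, then $r_n\Delta_n\tod\sB(\lambda)/\lambda$.
\item[\rm(c)] If $\lambda_n\to0$, then $r_n\Delta_n\topr\nus(\widetilde H_{\BC})$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $\|P_n\|_2=O(\sqrt{\tau_n})$, and $\pr(P_n\ne0)=O(\tau_n)$ by Lemma \ref{lem:M}. Under either hypothesis, $nw\Delta_n=B_n+o_P(\sqrt{\lambda_n})$. By Proposition \ref{prop:limit} with $\theta'_n=0$, the variable $B_n/\sqrt{\lambda_n}$ has the same weak limit as $\sB(\lambda_n)/\sqrt{\lambda_n}$. This gives (a) and (b).

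In case (c), $\tau_n=\lambda_nr^2w\to0$ under either hypothesis. By Lemmas \ref{lem:U} and \ref{lem:M}, with probability tending to one, $R_n$ and all $U_j,V_j$ with $1\le j\le m$ vanish. On this event $nw\Delta_n=r^{-1}\sum_{t=1}^{mr}C_t$. By Lemmas \ref{lem:J} and \ref{lem:U}, this equals $\lambda_n\{\nus(\widetilde H_{\BC})+o_P(1)\}$.
\end{proof}

By Remark \ref{rem:compare}, part (a) applies whenever the assumptions behind \eqref{eq:CK} hold. It improves the rate $1/r_n$ by the factor $\lambda_n^{-1/2}\to0$. The limiting variance is the constant found in \cite[Section 6.3.2]{CK} for the variance of the main part of $\BC(H)$. Parts (b) and (c) show that $r_n\Delta_n$ need not tend to zero without the condition $r_n/(nw_n)\to0$.

The exponent $2\gamma+1$ cannot be lowered.

\begin{proposition}\label{prop:sharp}
For every $\gamma\ge0$ there exist an exponentially mixing, regularly varying series, a functional $H\in\cH(\gamma)$, and sequences $u_n,r_n$ with the following properties. We have $r_n^{2\gamma+2}w_n\to0$ and $\lambda_n\to\infty$, and $\cD(\delta)$ holds with $\ell_n=r_n$ for every $\delta<2\gamma+1$, but $\sqrt{nr_nw_n}\,|\Delta_n|\topr\infty$.
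\end{proposition}

The proof is in Section \ref{sec:sharp}. For the laws of large numbers of \cite[Theorem 4.1.1]{CK} still less is needed. The statistics $\IC(H)$ and $\BC(H)$ are recalled in Section \ref{sec:lln}, where the next result is proved.

\begin{proposition}\label{prop:lln}
Let $H\in\cH(\gamma)$. Assume $\cS^{(\gamma+1)}(4r_n,u_n)$ and $\sum_{i\ge2r_n}\alpha_i=O(w_n)$. Then $\IC(H)/(nw_n)\topr\nus(\widetilde H_{\IC})$. If also $r_n/(nw_n)\to0$, then $\BC(H)/(nw_n)\topr\nus(\widetilde H_{\BC})$ and $r_n\Delta_n\topr0$.
\end{proposition}

\subsection{Large blocks scenario}

\begin{corollary}\label{cor:large}
Assume $\cD(2\gamma+1)$, let $H\in\cH(\gamma)$ have a merging kernel, and let $r_n^{2\gamma+2}w_n\to c\in(0,\infty]$.
\begin{itemize}
\item[\rm(a)] If $\tau_n\to\infty$, then $\sqrt{n/r_n^{2\gamma+1}}\,\Delta_n\tod N(0,\sigma_P^2+\sigma_B^2/c)$.
\item[\rm(b)] If $\tau_n\to\tau\in(0,\infty)$, then $nw_nr_n^{-\gamma}\Delta_n\tod\sP(\tau)+N$, where $N$ is independent of $\sP$. If $\gamma=0$, then $N$ is distributed as $\sB(\tau/c)$. If $\gamma>0$, it is centered normal with variance $\sigma_B^2\tau/c$.
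\end{itemize}
\end{corollary}
\begin{proof}
We have $\lambda_n/(r^{2\gamma}\tau_n)\to1/c$. If $c=\infty$, the term $\sB(\lambda_n)/v_n$ tends to zero in $L^2$. If $c<\infty$, then $\lambda_n\to\infty$, except in (b) with $\gamma=0$, where $\lambda_n\to\tau/c$. Apply Theorem \ref{thm:main}(i) and the central limit theorem for $\sB$ and $\sP$.
\end{proof}

Every sequence of PoT block sizes has a subsequence covered by Theorem \ref{thm:small} or Corollary \ref{cor:large}.

\begin{remark}
For the extremal index of a moving maximum and large blocks, \cite[Theorem 4.3.1]{CK} gives the order $r_nw_n$ and attributes it to internal clusters. With $\gamma=0$, this is the order in Corollary \ref{cor:large}(b), whereas in (a) we have $\Delta_n=o_P(r_nw_n)$. The discrepancy comes from the integral $\int_0^2s\min(s,2-s)\,ds$, which equals $1$ and enters \cite[Section 6.2]{CK} as $7/6$. With the value $1$, the means of the internal and boundary terms cancel for large blocks too.
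\end{remark}

\section{Proofs I -- One block}\label{sec:p1}
In Sections \ref{sec:p1} and \ref{sec:p2} we assume $\cD(2\gamma+1)$ and $H\in\cH(\gamma)$. The integer $k\ge1$ is fixed while $n\to\infty$, and is sent to infinity afterwards. Since $L\to\infty$, we may assume $2k<L$.

\subsection{Consequences of the dependence assumption}
For $i\ge\ell$ we have $|p_i-w^2|\le\alpha_\ell=O(w^4)$. Together with $\ell^{2\gamma+2}w\to0$, this gives
\begin{equation}\label{eq:eps}
\varepsilon_k:=\limsup_{n\to\infty}\frac1w\sum_{k<i\le6\ell}i^{2\gamma+1}p_i\to0\quad(k\to\infty)\;,\qquad\sum_{i=1}^{6\ell}i^{2\gamma+1}p_i=O(w)\;.
\end{equation}
Since $(r+\ell)w\to0$ and $r\to\infty$, we also have, for each fixed $c$,
\begin{equation}\label{eq:psum}
\sum_{|i|\le c(r+\ell)}p_i=O(w)\;,\qquad\sup_{i\ge r/2}p_i=o(w)\;.
\end{equation}

Let $\mathcal F$ be the class of $C^1$ functions $f:\R\to\mathbb C$ with $f(0)=0$ and $|f'(x)|\le1+|x|$. We shall use the following criterion. Let $\Lambda_n$ be measures on $\R\setminus\{0\}$ with bounded total masses and
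\begin{equation}\label{eq:UI}
\lim_{A\to\infty}\limsup_{n\to\infty}\int_{|x|>A}x^2\,\Lambda_n(dx)=0\;.
\end{equation}
Let $\Lambda_\infty$ be a finite measure with finite second moment. If $\Lambda_n(f)\to\Lambda_\infty(f)$ for all bounded continuous $f$ with $f(0)=0$, then the convergence holds uniformly over $\mathcal F$. Indeed, by \eqref{eq:UI} we may multiply the functions in $\mathcal F$ by a continuous cutoff with compact support. The resulting class is totally bounded in the uniform norm, by the Arzel\`a--Ascoli theorem.

\subsection{Split clusters}
The variable $C_t$ depends only on the observations in $(t-L,t+L]$. By \eqref{eq:tele},
\begin{equation}\label{eq:Ccrude}
|C_t|\le\cst\;L^\gamma\sum_{t-L<a\le t}\xi_a\;.
\end{equation}
The next lemma bounds the \emph{square} of $C_t$ by a sum over pairs. This is why a two-point condition with exponent $2\gamma+1$ suffices. Put
\[
\Gamma_t=\sum_{\substack{t-L<a\le t<b\le t+L\\ b-a>k}}(b-a)^{2\gamma}\xi_a\xi_b\;,\qquad\eta_t=\max_{t-k<a\le t}\xi_a\;,
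\]
and write $C_t=C_t'+C_t''$ with $C'_t=C_t\ind{\Gamma_t=0}$.

\begin{lemma}\label{lem:stair}
We have $|C'_t|\le\cst_k\,\eta_t$ and $|C_t''|+(C''_t)^2\le\cst\;\Gamma_t$. Consequently,
\[
\E[|C''_t|+(C_t'')^2]\le\cst\,(\varepsilon_k+o(1))\,w\;,\qquad\E[|C_t|+C_t^2]=O(w)\;.
\]
\end{lemma}
\begin{proof}
If $\Gamma_t=0$, only pairs with $b-a\le k$ contribute to $C_t$, and \eqref{eq:hbound} gives the first bound.

Let $\Gamma_t>0$ and $C_t\ne0$. Consider the intervals $[a,b]$ with $\xi_a\xi_b=1$ and $a\le t<b\le a+L$. List those that are maximal under inclusion as $[a_1,b_1],\dots,[a_N,b_N]$, where $a_1<\dots<a_N$ and hence $b_1<\dots<b_N$. Then $C_t$ is the sum of $h$ over the union of the rectangles $Q_i=[a_i,t]\times(t,b_i]$. The indices $i$ for which $Q_i$ contains a given point are consecutive, so
\[
\mathbf 1_{\bigcup_iQ_i}=\sum_{i=1}^N\mathbf 1_{Q_i}-\sum_{i=1}^{N-1}\mathbf 1_{Q_i\cap Q_{i+1}}\;,\qquad Q_i\cap Q_{i+1}=[a_{i+1},t]\times(t,b_i]\;.
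\]
By \eqref{eq:rect}, $|C_t|\le\cst\,Ng^\gamma$, where $g=\max_i(b_i-a_i)\le L$.

If $i<j$, maximality forces $b_j-a_i>L$. Thus $\Gamma_t\ge\binom N2g^{2\gamma}$. Also $\Gamma_t\ge g^{2\gamma}$, because $\Gamma_t>0$ implies that the pair formed by the first and last exceedance in $(t-L,t+L]$ is counted in $\Gamma_t$. Hence $C_t^2\le\cst\,\Gamma_t$. As $\Gamma_t\ge1$, the same bound holds for $|C_t|$.

Finally, $\E[\Gamma_t]\le\sum_{k<i<2L}i^{2\gamma+1}p_i$, and we apply \eqref{eq:eps}.
\end{proof}

\begin{lemma}\label{lem:U}
We have $\pr(U_0\ne0)=O(w)$, and $w^{-1}\E[f(U_0)]\to\Lambda(f)$ uniformly in $f\in\mathcal F$.
\end{lemma}
\begin{proof}
First, $\pr(U_0\ne0)\le\sum_{i=1}^Lip_i=O(w)$. For $A>\cst_k$ we have $|U_0|\ind{|U_0|>A}\le|C_0''|$, so Lemma \ref{lem:stair} yields \eqref{eq:UI}. It remains to consider a bounded continuous $f$ with $f(0)=0$.

Decompose according to the first exceedance $-t$ in $(-L,0]$ and shift time by $t$:
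\[
\frac{\E[f(U_0)]}w=\sum_{t=0}^{L-1}\E\big[f(-C_t)\ind{\bX^*_{t-L+1,-1}\le u}\mid\xi_0=1\big]\;.
\]
Since $C_t\ne0$ requires an exceedance in $(t,t+L]$, the terms with $t\ge k$ have total modulus at most
\[
\|f\|_\infty\,w^{-1}\sum_{k<i<2L}ip_i\le\|f\|_\infty(\varepsilon_k+o(1))\;.
\]
So it suffices to find the limit of each term.

Fix $t$ and take $k>t$. Given $\xi_0=1$, an exceedance $i$ with $k<|i|\le2L$ occurs with probability at most $2\varepsilon_k+o(1)$. If there is none, then by \eqref{eq:rect} the integrand equals
\[
f\big(-\partial_tH(u^{-1}\bX_{0,k})\big)\ind{\bX^*_{-k,-1}\le u}\;.
\]
By the continuity of $H$, the conditional mean of this variable tends to $\E[f(-\partial_tH(\bY_{0,k}))\ind{\bY^*_{-k,-1}\le1}]$. As $k\to\infty$, this tends to $\vartheta\,\E[f(-\partial_tH(\bZ))]$, because $\bY$ has finitely many exceedances.
\end{proof}

\subsection{Merged clusters}
Let $M_j=\sum_{(a,b)\in\cP_j}\xi_a\xi_b$. By \eqref{eq:hbound},
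\begin{equation}\label{eq:VM}
|V_j|\le\cst\;M_j\le\cst\;r^2\;.
\end{equation}
Every pair in $\cP_j$ has $b-a>3\ell$. In particular $M_j=V_j=0$ unless $r>3\ell$.

Given at most four times, possibly repeated, order them and cut at each gap larger than $\ell$. Call the resulting pieces \emph{groups}. By the definition of $\alpha_\ell$,
\begin{equation}\label{eq:factor}
\E\Big[\prod_t\xi_t\Big]\le\prod_{\text{groups }G}\E\Big[\prod_{t\in G}\xi_t\Big]+3\alpha_\ell\;.
\end{equation}
A group has diameter at most $3\ell$. It therefore never contains both members of a pair in $\cP_j$.

\begin{lemma}\label{lem:M}
The following bounds hold.
\begin{itemize}
\item[\rm(a)] $\pr(M_0>0)\le\E[M_0]\le\E[M_0^2]=O(r^2w^2)$.
\item[\rm(b)] $\lim_{A\to\infty}\limsup_{n\to\infty}(rw)^{-2}\E[M_0^2\ind{M_0>A}]=0$.
\item[\rm(c)] $\E[M_0M_j]=o(r^2w^2)$ for $j=1,2$.
\item[\rm(d)] $\sup_t\E[\xi_tM_0]=O(rw^2)$.
\end{itemize}
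\end{lemma}
\begin{proof}
Expand $M_0M_j$ as a sum over $(a,b)\in\cP_0$ and $(a',b')\in\cP_j$, and apply \eqref{eq:factor}. The mixing errors add up to $O(r^4w^4)$. Each group has at most two elements. Configurations with four groups contribute $O(r^4w^4)$. Those with three groups contribute $O(r^3w^3)$, by \eqref{eq:psum}. All these terms are $o(r^2w^2)$.

If there are two groups, they are $\{a,a'\}$ and $\{b,b'\}$, since the other matching would give $(b-a)+(b'-a')\le2\ell$. Such a configuration contributes $p_{a'-a}\,p_{b'-b}$. For $j=0$ the total is at most $r^2(\sum_{|i|\le\ell}p_i)^2$, which proves (a). For $j\ge1$ the times $a,a'$ lie in different blocks. The total is then at most
\[
\Big(\sum_{i=1}^\ell ip_i\Big)\,r\sum_{|i|\le\ell}p_i=O(rw^2)\;,
\]
which proves (c).

Let $M^{(k)}$ be the part of the expansion of $M_0^2$ with $\max(|a-a'|,|b-b'|)>k$. The same computation gives $\E[M^{(k)}]\le\cst\,(\varepsilon_k+o(1))r^2w^2$. Moreover $M_0^2\le(2k+1)^2M_0+M^{(k)}$. Hence $M_0^2\le2M^{(k)}$ when $M_0>2(2k+1)^2$, and (b) follows.

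For (d), apply \eqref{eq:factor} to $t,a,b$. The cases where $t$ is grouped with $a$ or with $b$ contribute at most $2rw\sum_{|i|\le\ell}p_i$. The rest contributes $O(r^2w^3)$.
\end{proof}

\begin{lemma}\label{lem:V}
If $H$ has a merging kernel and $\ell/r\to0$, then $(rw)^{-2}\E[f(V_1)]\to\Pi(f)$ uniformly in $f\in\mathcal F$.
\end{lemma}
\begin{proof}
By \eqref{eq:VM} and Lemma \ref{lem:M}(a),(b), it suffices to treat a bounded continuous $f$ with $f(0)=0$. Let $\chi_{a,b}$ be the indicator that $(a,b)$ is the lexicographically first pair of exceedances in $\cP_1$. Put
\[
g_n(a,b)=\E[f(V_1)\chi_{a,b}\mid\xi_a\xi_b=1]
\]
on $\cP_1$, and $g_n=0$ elsewhere. Since $p_{b-a}\sim w^2$ uniformly on $\cP_1$,
\begin{equation}\label{eq:riemann}
\frac{\E[f(V_1)]}{(rw)^2}=\int_0^1\!\!\int_0^1g_n\big(\lceil zr\rceil,\lceil zr\rceil+\lceil sr\rceil\big)\,dz\,ds+o(1)\;.
\end{equation}

Fix $z,s\in(0,1)$ with $z+s\ne1$, and let $a=\lceil zr\rceil$, $b=a+\lceil sr\rceil$. For large $n$, all $(a',b')$ with $|a'-a|\le k$ and $|b'-b|\le k$ lie in $\cP_1$. They satisfy $\omega(a',b')=\omega_0+o(1)$, where $\omega_0=s-\ind{z+s>1}$.

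Condition on $\xi_a\xi_b=1$. Probabilities of product events for the windows around $a$ and $b$ factorize up to $\alpha_\ell=o(w^2)$. Hence
\[
u^{-1}(\bX_{a-k,a+k},\bX_{b-k,b+k})\tod(\bY_{-k,k},\bY'_{-k,k})\;.
\]
By \eqref{eq:factor}, the conditional probability of an exceedance in $[1,2r]$ at distance more than $k$ from both $a$ and $b$ is at most
\[
p_{b-a}^{-1}\Big\{4w\sum_{k<i\le\ell}p_i+2r(w^3+3\alpha_\ell)\Big\}\le4\varepsilon_k+o(1)\;.
\]
Suppose there is no such exceedance. Then $\chi_{a,b}=\ind{\bX^*_{a-k,a-1}\le u,\ \bX^*_{b-k,b-1}\le u}$. When $\chi_{a,b}=1$, the relations \eqref{eq:hbound} and \eqref{eq:rect} and Definition \ref{def:kernel} give
\begin{align*}
V_1&=\omega_0\,r^{-\gamma}\{H[a,b+k]-H[a,a+k]-H[b,b+k]\}+o(1)\\
&=\omega_0\,s^\gamma K(u^{-1}\bX_{a,a+k},u^{-1}\bX_{b,b+k})+o(1)\;,
\end{align*}
with errors that are uniform on this event. Letting $n\to\infty$ and then $k\to\infty$, we obtain
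\[
g_n(a,b)\to\vartheta^2\,\E[f(\omega_0s^\gamma K(\bZ,\bZ'))]\;.
\]
Now use bounded convergence in \eqref{eq:riemann} and integrate over $z$.
\end{proof}

\begin{remark}
Without a merging kernel, Lemma \ref{lem:M} still shows that the restrictions of $(rw)^{-2}\pr(V_1\in\cdot)$ to $\R\setminus\{0\}$ have bounded masses and satisfy \eqref{eq:UI}. So every subsequence has a further subsequence along which Lemma \ref{lem:V} holds for some finite measure $\Pi$ with mean zero and finite second moment. Since the kernel is used only through that lemma, Theorem \ref{thm:main} then holds with this $\Pi$.
\end{remark}

\section{Proofs II -- Limit theorems for sums over blocks}\label{sec:p2}

\subsection{Dependence between blocks}
Put
\[
T_j=\frac{|U_j|}{\sqrt w}+\frac{|V_j|}{rw}\;,\qquad q=\lceil\ell/r\rceil+1\;.
\]
By Lemmas \ref{lem:stair} and \ref{lem:M}, $\E[T_0^2]=O(1)$.

\begin{lemma}\label{lem:rho}
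We have $\E|U_0V_0|=o(rw^{3/2})$ and
\[
\rho_n:=\sum_{j=1}^q\big\{\E[T_0T_j]+(\E[T_0])^2\big\}+\|T_0\|_\infty^2\sum_{i\ge\ell}\alpha_i\to0\;.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:Ccrude} and \eqref{eq:VM}, $\|T_0\|^2_\infty\le\cst\,(\ell^{2\gamma+2}/w+r^2/w^2)=o(w^{-4})$. So the last term tends to zero. If $q>2$, then $r<\ell$ and all $V_j$ vanish. Hence $q(\E[T_0])^2=O(\ell w+r^2w^2)\to0$.

Next, $\E|V_0V_j|=o(r^2w^2)$ for $j=1,2$, by Lemma \ref{lem:M}(c). For all $i,j$, Lemmas \ref{lem:stair} and \ref{lem:M} give
\[
\E|U_iV_j|\le\cst_k\,\E[\eta_{ir}M_j]+\|C_0''\|_2\|V_0\|_2\le\cst_k\,rw^2+\cst\,(\varepsilon_k+o(1))^{1/2}\,rw^{3/2}\;.
\]
As $k$ is arbitrary, this is $o(rw^{3/2})$. Similarly, for $j=1,2$, by \eqref{eq:psum},
\[
\E|U_0U_j|\le\cst_k\,\E[\eta_0\eta_{jr}]+2\|C_0''\|_2\|C_0\|_2\le o(w)+\cst\,(\varepsilon_k+o(1))^{1/2}\,w\;,
\]
so $\E|U_0U_j|=o(w)$. Finally, if $q\ge3$ then $(q+1)r\le4\ell$, and \eqref{eq:Ccrude} and \eqref{eq:eps} give
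\[
\sum_{j=3}^q\E|U_0U_j|\le\cst\;r^{2\gamma+1}\sum_{2r<i\le4\ell}p_i\le\cst\sum_{2r<i\le4\ell}i^{2\gamma+1}p_i=o(w)\;.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:decouple}
For each $n$, let $W_j$ be a real function of the observations in $I_j\cup I_{j+1}$, the same function for all $j$. Suppose that $|W_j|\le c\,T_j/\sqrt m$ for a constant $c$. Then
\begin{align}
\Var\Big(\sum_{j=1}^mW_j\Big)&=m\E[W_0^2]+O(\rho_n)\;,\label{eq:var}\\
\E\Big[\exp\Big\{\ii\sum_{j=1}^m(W_j-\E[W_j])\Big\}\Big]&=\exp\{m\E[\psi(W_0)]\}+O(\rho_n)\;.\label{eq:chf}
\end{align}
\end{lemma}
\begin{proof}
For $1\le l\le m$, let $F_l$ be a function of $W_1,\dots,W_l$ with $|F_l|\le|W_l|$, and let $G_l$ be a function of $W_l$ with $|G_l|\le|W_l|$. For $0<j-l\le q$,
\[
|\Cov(F_l,G_j)|\le c^2m^{-1}\{\E[T_0T_{j-l}]+(\E[T_0])^2\}\;.
\]
For $j-l>q$ we have $(j-l-2)r+1>\ell$, and \eqref{eq:cov} gives
\[
|\Cov(F_l,G_j)|\le16c^2m^{-1}\|T_0\|_\infty^2\,\alpha_{(j-l-2)r+1}\;.
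\]
Therefore
\begin{equation}\label{eq:sumcov}
\sum_{1\le l<j\le m}|\Cov(F_l,G_j)|\le16c^2\rho_n\;.
\end{equation}
Also $m(\E|W_0|)^2\le c^2\rho_n$. The choice $F_l=G_l=W_l$ proves \eqref{eq:var}.

Let $\Sigma_j=W_1+\dots+W_j$ and $\varphi=\E[e^{\ii W_0}]$. Then
\[
\E[e^{\ii\Sigma_j}]-\varphi\,\E[e^{\ii\Sigma_{j-1}}]=\sum_{l=1}^{j-1}\Cov\big(e^{\ii\Sigma_{l-1}}(e^{\ii W_l}-1),\,e^{\ii W_j}-1\big)\;.
\]
By \eqref{eq:sumcov}, $|\E[e^{\ii\Sigma_m}]-\varphi^m|\le16c^2\rho_n$. Since $|\varphi|\le1$, we also have
\[
|\varphi^m-e^{m(\varphi-1)}|\le m|\varphi-1|^2\le c^2\rho_n\;.
\]
Multiplying by $e^{-\ii m\E[W_0]}$ gives \eqref{eq:chf}.
\end{proof}

\subsection{The joint limit}
Write
\[
B_n=\sum_{j=1}^m(U_j-\E[U_j])+J_n\;,\qquad J_n=\frac1r\sum_{t=1}^{mr}(C_t-\E[C_t])\;.
\]
The next lemma shows that the average over all cuts acts only as a centering.

\begin{lemma}\label{lem:J}
We have $\|J_n\|_2=o(\sqrt{\lambda_n})$ and $\E|J_n|=o(\lambda_n)$.
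\end{lemma}
\begin{proof}
Split $J_n=J_n'+J_n''$ according to $C_t=C_t'+C_t''$. Use Lemma \ref{lem:stair} and \eqref{eq:psum} for $|t|\le7\ell$, and \eqref{eq:cov} for $|t|>7\ell$. This gives
\[
\sum_{t\in\Z}|\Cov(C'_0,C'_t)|\le\cst_k\Big\{\sum_{|i|\le7\ell+k}p_i+\ell w^2+\sum_{i\ge\ell}\alpha_i\Big\}\le\cst_k\,w\;.
\]
Thus $\Var(J_n')\le\cst_k\,\lambda_n/r$. This is $o(\lambda_n)$, and it is also $o(\lambda_n^2)$ because $r\lambda_n\sim nw\to\infty$.

The variable $J_n''$ is the average of $r$ variables, each distributed as $\sum_{j=1}^m(C''_{jr}-\E[C''_{jr}])$. Apply Minkowski's inequality and \eqref{eq:var} with $W_j=C''_{jr}/\sqrt{\lambda_n}$. By Lemma \ref{lem:stair},
\[
\|J''_n\|_2^2\le\cst\,(\varepsilon_k+o(1))\lambda_n\;,\qquad\E|J_n''|\le2m\E|C''_0|\le\cst\,(\varepsilon_k+o(1))\lambda_n\;.
\]
Let $k\to\infty$.
\end{proof}

\begin{proposition}\label{prop:limit}
Let $\theta_n,\theta_n'$ be bounded real sequences and $S_n=\theta_nB_n/\sqrt{\lambda_n}+\theta'_nP_n/\sqrt{\tau_n}$. Then $\E[S_n^2]=O(1)$. Suppose further that $\theta_n'\equiv0$, or that $H$ has a merging kernel and $\ell/r\to0$. Then
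\begin{align*}
\E[S_n^2]&=\theta_n^2\sigma_B^2+(\theta_n')^2\sigma_P^2+o(1)\;,\\
\E[e^{\ii S_n}]&=\E\Big[\exp\Big\{\ii\theta_n\frac{\sB(\lambda_n)}{\sqrt{\lambda_n}}+\ii\theta_n'\frac{\sP(\tau_n)}{\sqrt{\tau_n}}\Big\}\Big]+o(1)\;,
\end{align*}
where the terms with $\theta_n'$ are omitted if $\theta_n'\equiv0$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:J} we may replace $S_n$ by $\sum_{j=1}^m(W_j-\E[W_j])$, where
\[
W_j=\frac{\theta_nU_j}{\sqrt{\lambda_n}}+\frac{\theta'_nV_j}{\sqrt{\tau_n}}\;.
\]
Lemma \ref{lem:decouple} applies to these variables. By \eqref{eq:var} and Lemma \ref{lem:rho}, the variance of the sum is
\[
\theta_n^2\,\frac{\E[U_0^2]}w+(\theta'_n)^2\,\frac{\E[V_0^2]}{(rw)^2}+o(1)\;.
\]
This is bounded, and under the further assumption Lemmas \ref{lem:U} and \ref{lem:V} identify it.

Put $f_n(x)=\lambda_n\psi(\theta_nx/\sqrt{\lambda_n})$ and $\tilde f_n(x)=\tau_n\psi(\theta_n'x/\sqrt{\tau_n})$. Since $|\psi(x+y)-\psi(x)-\psi(y)|\le|xy|$, Lemma \ref{lem:rho} gives
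\[
m\E[\psi(W_0)]=\frac{\E[f_n(U_0)]}w+\frac{\E[\tilde f_n(V_0)]}{(rw)^2}+o(1)\;.
\]
As $|\psi'(x)|\le|x|$, the functions $f_n$ and $\tilde f_n$ lie in a fixed multiple of $\mathcal F$, whatever the size of $\lambda_n$ and $\tau_n$. By Lemmas \ref{lem:U} and \ref{lem:V}, the right-hand side equals $\Lambda(f_n)+\Pi(\tilde f_n)+o(1)$. We conclude by \eqref{eq:chf}.
\end{proof}

\subsection{Remainder terms}

\begin{lemma}\label{lem:edge}
Both $\E[R_n^2]$ and $(nw)^2\,\Cov(\Delta_n,\sli(H))$ are $O(r^{2\gamma+1}w)$, and hence $o(v_n^2)$.
\end{lemma}
\begin{proof}
Note that $r^{2\gamma+1}w\sim r^{2\gamma}\tau_n/(nw)=o(v_n^2)$. By \eqref{eq:psum}, $\E[(\sum_{a\in I_j}\xi_a)^2]\le r\sum_{|i|<r}p_i=O(rw)$. The bound for $R_n$ then follows from Proposition \ref{prop:dec}.

Let $F_t=H[t+1,t+r]$. Then
\[
nw\Delta_n=\sum_{i=0}^{n-r}\Big(\ind{i\in r\Z}-\frac1r\Big)F_i\;,\qquad nw\,\sli(H)=\frac1r\sum_{i=0}^{n-r}F_i\;.
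\]
By stationarity,
\[
(nw)^2\,\Cov(\Delta_n,\sli(H))=\frac1r\sum_{t\in\Z}\Cov(F_0,F_t)\sum_{i:\ i,\,i+t\in[0,n-r]}\Big(\ind{i\in r\Z}-\frac1r\Big)\;.
\]
The inner sum runs over an interval, so its modulus is at most one. Moreover $|F_t|\le C_Hr^\gamma\max_{t<a\le t+r}\xi_a$. Using \eqref{eq:cov} for $|t|>r+\ell$, we find
\[
\sum_t|\Cov(F_0,F_t)|\le\cst\;r^{2\gamma}\Big\{r^2\sum_{|i|\le2r+\ell}p_i+(r+\ell)r^2w^2+\sum_{i\ge\ell}\alpha_i\Big\}=O(r^{2\gamma+2}w)\;.\qedhere
\]
\end{proof}

\section{Proofs III -- Representations and optimality}\label{sec:p3}

\subsection{Proof of Proposition \ref{prop:dec}}\label{sec:rep}
By \eqref{eq:tele}, each of $nw\Delta_n$, $B_n$ and $r^\gamma P_n$ is a linear combination of the variables $h(a,b)$ with $0\le b-a<r$. All coefficients vanish if $a\notin I_0\cup\dots\cup I_{m+1}$.

Let $a\in I_j$ with $2\le j\le m-1$. The windows containing $a$ and $b$ start in $[b-r+1,a]\subset[1,n-r+1]$. So the coefficient of $h(a,b)$ in $nw\Delta_n$ is
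\[
\ind{b\in I_j}-\frac{r-(b-a)}r=\omega(a,b)\;.
\]
If $b-a>L$, this is its coefficient in $r^\gamma P_n$, and it does not occur in $B_n$. If $b-a\le L$, it occurs in $C_t$ exactly for $a\le t<b$. Its coefficient in $B_n$ is then $\omega(a,b)$, and it does not occur in $P_n$.

Hence only $a\in I_0\cup I_1\cup I_m\cup I_{m+1}$ contributes to $R_n$. Fix such an $a$. As a function of $b\in[a,a+r)$, the coefficient of $h(a,b)$ in $R_n$ is a signed sum of six terms, two from each of $nw\Delta_n$, $B_n$ and $r^\gamma P_n$. Each term is a monotone function with values in $[0,1]$, possibly multiplied by $\ind{b-a\le L}$ or $\ind{b-a>L}$. The supremum and the total variation of the coefficient are thus bounded by an absolute constant. Summation by parts and the first relation in \eqref{eq:tele} bound the sum over $b$ by $\cst\,r^\gamma\xi_a$. \qed

\subsection{Proof of Proposition \ref{prop:lln}}\label{sec:lln}
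Let $A_j$ be the event that $I_j$ contains an exceedance. Put $\mathrm{SB}_j=\sum_{i\in I_j}H[i,i+r-1]$ and $\mathrm{DB}_j=rH[(j-1)r+1,jr]$. The statistics of \cite{CK} are
\begin{align*}
\IC(H)&=\sum_{j=2}^{m-1}(\mathrm{SB}_{j-1}+\mathrm{SB}_j-\mathrm{DB}_j)\ind{A_{j-1}^c\cap A_j\cap A_{j+1}^c}\;,\\
\BC(H)&=\sum_{j=2}^{m-1}(\mathrm{SB}_{j-1}+\mathrm{SB}_j+\mathrm{SB}_{j+1}-\mathrm{DB}_j-\mathrm{DB}_{j+1})\ind{E_j}\;,
\end{align*}
where $E_j=A_{j-1}^c\cap A_j\cap A_{j+1}\cap A_{j+2}^c$. Counting windows as above, we get
\begin{align*}
\IC(H)&=-\sum_{j=2}^{m-1}\ind{A_{j-1}^c\cap A_{j+1}^c}\sum_{a,b\in I_j}(b-a)h(a,b)\;,\\
\BC(H)&=r\sum_{j=2}^{m-1}\ind{A_{j-1}^c\cap A_{j+2}^c}\,C^{(r-1)}_{jr}-\sum_{j=2}^{m-1}\ind{E_j}\sum_{a,b\in I_j\cup I_{j+1}}(b-a)h(a,b)\;,
\end{align*}
where all pairs satisfy $0<b-a<r$. Proposition \ref{prop:dec} with $L=r-1$ shows that, with probability tending to one,
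\[
nrw\Delta_n=\sum_{t=1}^{mr}C_t^{(r-1)}-r\sum_{j=1}^mC_{jr}^{(r-1)}\;.
\]

\emph{Truncation.} In each of these three expressions, the pairs with $b-a>k$ contribute at most $\cst\,n\sum_{k<i<r}i^{\gamma+1}p_i$ in $L^1$. After division by $nw$ this vanishes as $n\to\infty$ and then $k\to\infty$. For the other pairs, $|h(a,b)|\le\cst_k\,\xi_a$. We have
\[
\sum_{a\in I_j}\E[\xi_a\ind{A_{j-1}\cup A_{j+1}}]\le2\sum_{i=1}^{2r}ip_i=O(w)\;,
\]
and, for $jr-k<a\le jr$,
\[
\E[\xi_a\ind{A_{j-1}\cup A_{j+2}}]\le2\sum_{i=r-k}^{3r}p_i=o(w)\;.
\]
At a cost $o(nw)$ in $L^1$, we can therefore remove the indicators in $\IC(H)$ and in the first sum of $\BC(H)$, and discard the second sum of $\BC(H)$. At the same cost we can add the end blocks and, in $\IC(H)$, the pairs that straddle the end of a block. Thus $\IC(H)$, $\BC(H)$ and $nrw\Delta_n$ reduce to $-\Sigma'$, $\Sigma''$ and $\Sigma'-\Sigma''$, where
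\[
\Sigma'=\sum_{t=1}^{mr}C_t^{(k)}\;,\qquad\Sigma''=r\sum_{j=1}^mC^{(k)}_{jr}\;.
\]

\emph{Variances.} Using \eqref{eq:cov} for $|t|>3r$,
\[
\sum_t|\Cov(C_0^{(k)},C_t^{(k)})|\le\cst_k\Big\{\sum_{|i|\le4r}p_i+rw^2+\sum_{i\ge2r}\alpha_i\Big\}=O(w)\;.
\]
Hence $\Var(\Sigma')=O(nw)$ and $\Var(\Sigma'')=O(nrw)$. The first is $o((nw)^2)$, and so is the second if $r/(nw)\to0$.

\emph{Means.} Let $h_{\bx}$ be defined like $h$, with $\bx$ in place of $u^{-1}\bX$. Both $\E[\Sigma']/(nw)$ and $\E[\Sigma'']/(nw)$ tend to $\sum_{i=1}^ki\,\E[h_{\bY}(0,i)]$. By \eqref{eq:timechange}, for $a\ge0$,
\[
\vartheta\,\E[h_{\bZ}(a,a+i)]=\E\big[h_{\bY}(0,i)\ind{\text{the first exceedance of $\bY$ is at $-a$}}\big]\;,
\]
and the same holds for $|h|$. By \eqref{eq:rect}, $\widetilde H_{\BC}(\bZ)=\sum_{a\ge0}\sum_{i\ge1}i\,h_{\bZ}(a,a+i)$. Summing over $a$ and $i$, which is justified by \eqref{eq:hbound} and \eqref{eq:Ysum}, gives
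\[
\sum_{i\ge1}i\,\E[h_{\bY}(0,i)]=\nus(\widetilde H_{\BC})\;.
\]
Let $k\to\infty$ and use Lemma \ref{lem:cancel}. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{sec:sharp}
Let $\zeta_t$, $G_t$, $t\in\Z$, be independent, with $\pr(\zeta_t>x)=1/x$ for $x\ge1$ and $\pr(G_t=i)$ proportional to $i^{-2\gamma-2}$ for $i\ge1$. Set
\[
D_t=\min(G_t,\lceil\log\zeta_t\rceil)\;,\qquad X_t=\max\{\zeta_s:\ t\in\{s,s+D_s\}\}\;.
\]
Thus each innovation is repeated once, after a random delay. Take $u=n^{3/4}$, $r=\lceil\log^2n\rceil$ and $H=\cL^\gamma\ind{\cL\ge2}$.

\emph{The assumptions.} The variables $X_t$, $t\le0$, are functions of $(\zeta_s,G_s)_{s\le0}$. The variables $X_t$, $t\ge i$, agree with functions of $(\zeta_s,G_s)_{s\ge1}$ unless $s+D_s\ge i$ for some $s\le0$. This event has probability at most $\sum_{j\ge i}e^{-(j-1)}$, so $\alpha_i=O(e^{-i})$.

For fixed $t$, the events $\{\zeta_s>x,\ t\in\{s,s+D_s\}\}$, $s\in\Z$, are independent and their probabilities add up to $2/x$. Hence $\pr(X_0>x)\sim2/x$. Likewise, the probability that $X_0>x$ and $X_i>\epsilon x$ are caused by two different innovations is at most $4/(\epsilon x^2)$. Given $\zeta_0>x$, the pair $(\zeta_0/x,D_0)$ converges in total variation to $(\zeta_0,G_0)$. So the series is regularly varying. Its tail process takes one Pareto value at $0$ and at $\pm G_0$, with a fair sign, and is zero elsewhere.

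Furthermore, $p_i\le\pr(\zeta_0>u,D_0=i)+4/u^2$ for $i\ge1$, so that
\[
\frac1w\sum_{k<i\le r}i^\delta p_i\le\cst\,\big\{\E[G_0^\delta\ind{G_0>k}]+r^{\delta+1}/u\big\}\;.
\]
Since $\E[G_0^\delta]<\infty$ for $\delta<2\gamma+1$, condition $\cD(\delta)$ holds with $\ell=r$. Clearly $r^{2\gamma+2}w\to0$ and $\lambda_n\to\infty$.

\emph{Divergence.} Consider the indices $s$ with $\zeta_s>u$ and $\{s,s+D_s\}\cap[1,n]\ne\emptyset$. Outside an event of probability $O(r/u+ne^{-r}+nr/u^2)=o(1)$, they all lie in $I_2\cup\dots\cup I_{m-1}$, have $D_s<r$, and are more than $2r$ apart. The expansion over pairs then gives
\[
nw\Delta_n=\sum_{s\in I_2\cup\dots\cup I_{m-1}}\beta_s\;,\qquad\beta_s=\ind{\zeta_s>u,\ D_s<r}\,(D_s+1)^\gamma\,\omega(s,s+D_s)\;.
\]
The $\beta_s$ are independent and $\pr(\beta_s=0)\ge1/2$. By symmetrization,
\[
|\E[e^{\ii\theta\beta_s}]|^2\le1-2\,\pr(\beta_s=0)\,\E[1-\cos(\theta\beta_s)]\le\exp\{-\E[1-\cos(\theta\beta_s)]\}\;.
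\]
Fix $k$. For large $n$, the conditions $\zeta_s>u$ and $G_s=i\le k$ imply $D_s=i$. Each block contains $i$ indices $s$ with $\omega(s,s+i)=i/r-1$. Since $\lambda_n\sim2m/u\to\infty$,
\[
\liminf_{n\to\infty}\sum_s\E\big[1-\cos(\theta\beta_s/\sqrt{\lambda_n})\big]\ge\frac{\theta^2}4\sum_{i=1}^ki(i+1)^{2\gamma}\,\pr(G_0=i)\;.
\]
The right-hand side diverges as $k\to\infty$. So the characteristic function of $S=\sum_s\beta_s/\sqrt{\lambda_n}$ tends to zero at every $\theta\ne0$. Esseen's concentration inequality
\[
\pr(|S|\le A)\le\cst\;A\int_{|\theta|\le1/A}|\E[e^{\ii\theta S}]|\,d\theta
\]
now shows that $|S|\topr\infty$. As $nw/\sqrt{\lambda_n}\sim\sqrt{nrw}$, the proof is complete. \qed

\end{document}
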